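# Polynomial-Time Inference of Probabilistic Lexicographic Rules from Ranked Random Triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination by aspects is a lexicographic rule in which the order of the attribute levels is drawn at random according to unknown weights. We show that the model can be inferred in polynomial time when it generates the responses and the alternatives in each question are drawn independently from a common, arbitrary distribution. One ranking of each sampled triple suffices, as do choices from a mixture of pairs and triples. The algorithm returns weights that reproduce the response probabilities on new questions from that distribution with average error $\varepsilon$. Its running time is a polynomial, of high degree, in $1/\varepsilon$ and the number of levels, and does not depend on the weights. The result extends to questions of any fixed size. We also show that the third alternative is needed. Random paired comparisons contain enough information to predict new comparisons, but no polynomial-time algorithm can always do so, unless learning parity with noise in dimension $N$ takes time $2^{O(N^{1-c})}$ for a constant $c>0$.

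**Keywords:** lexicographic rules • elimination by aspects • similarity effect • randomized algorithms • computational complexity

## 1. Introduction

Consider a shopper who is equally likely to pick either member of any pair among three tablets. Two of the tablets have the same brand, and all three have different colors. The shopper may be attending to brand, or may be attending only to color. The three paired comparisons cannot tell us which, but rankings can. If brand dominates, the tablet of the other brand is almost always first or last. We show that this observation changes the computational complexity of inferring the shopper's preferences.

*Elimination by aspects* (EBA) is a standard probabilistic model of sequential screening (Tversky 1972). A consumer draws attribute levels, called aspects, with probabilities proportional to their weights, and discards the alternatives that lack them. Kohli et al. (2019) used this model to obtain a randomized algorithm for lexicographic inference. They fitted the weights to paired comparisons by maximum likelihood, which they described as a convex problem solvable in polynomial time.

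That problem is not convex. Suppose the preferred alternative in a comparison has aspects 1 and 2, and the other has aspects 3 and 4. At log-weights $(s,-s,0,0)$, the log-likelihood is $\ln[\cosh s/(1+\cosh s)]$, which has a strict minimum at $s=0$. The question underlying their approach is therefore unsettled: can a probabilistic lexicographic rule be inferred in polynomial time by any method?

We study this question when the responses follow EBA and the alternatives are drawn independently from a catalog. The catalog may be exponentially large, so that no question is ever repeated. Its attributes may be arbitrarily correlated. The weights may differ by arbitrarily large factors, as they do when the rule is nearly deterministic. Our results are as follows.

(1) A polynomial-time algorithm finds EBA weights that predict the responses to new questions from the catalog with any prescribed average accuracy. It uses rankings of triples, or choices from both pairs and triples. It extends to any fixed number of alternatives per question.

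(2) No polynomial-time algorithm does this from paired comparisons alone, assuming that learning parity with noise is nearly exponentially hard. This holds even if only paired comparisons are to be predicted and the predictor may have any form.

### 1.1. Organization of the Paper

Section 2 reviews related work. Section 3 formulates the problem and states the theorems. Section 4 develops the algorithm, and Section 5 describes the hard instances for paired comparisons. Section 6 concludes. The proofs are in the appendices.

## 2. Background

### 2.1. Estimating Elimination by Aspects

Tversky (1972) developed EBA partly to explain the similarity effect, in which an alternative takes share mainly from those that resemble it (Debreu 1960). Kohli and Jedidi (2015) derived the model from independent extreme value utilities for the aspects. Batsell et al. (2003) used linear relations between weights and choice shares to fit it to a fixed collection of alternatives. That approach needs the shares themselves, and hence repeated questions. Other methods include numerical likelihood maximization (Wickelmaier and Schmid 2004) and Bayesian simulation (Gilbride and Allenby 2006). We know of no earlier polynomial-time guarantee for arbitrary catalogs and weights with one response per question.

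### 2.2. Related Inference Problems

A deterministic lexicographic rule can be fitted to error-free data by a greedy algorithm (Kohli and Jedidi 2007, Yee et al. 2007). Kearns and Schapire (1994) learned probabilistic decision lists under a condition that places the most predictable responses first. Both approaches recognize an important aspect by the consistency of the responses that it decides. In EBA, the most important aspects can produce responses that are fair coin tosses.

The closest comparison of pairs with triples is by Cherapanamjeri et al. (2025). They showed that pairs do not identify a correlated probit model, whereas best-of-three data allow efficient estimation. Their obstacle is a lack of information. Ours is computational, because the pair probabilities of EBA can be learned from polynomially many pairs if time is unlimited.

### 2.3. Methods

The algorithm combines three known tools. The first is online gradient descent (Zinkevich 2003), with a residual-driven update like that of Kalai and Sastry (2009). The second is dependent random choice (Gowers 1998, Fox and Sudakov 2011). The third is constraint sampling (Calafiore and Campi 2005). The new element is a test, based on the similarity effect, that certifies where a fitted model is accurate.

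The lower bound adapts the construction of Beigel (1994) for alternating decision lists and the interpolation nodes of Špalek (2008). It also uses secret sharing (Shamir 1979) and instance hiding (Beaver and Feigenbaum 1990).

## 3. Formulation and Main Results

### 3.1. Model and Data

There are $n$ aspects with unknown weights $w_j>0$. An alternative is an observed subset $x$ of the aspects. Alternatives with one level per attribute are a special case. Write $w(U)=\sum_{j\in U}w_j$.

A consumer orders the aspects by decreasing values of $\ln w_j+\epsilon_j$, where the $\epsilon_j$ are independent standard extreme value variables. The first member of a set $U$ is then $j$ with probability $w_j/w(U)$. Given that event, the order of $U\setminus\{j\}$ keeps its unconditional distribution.

An aspect *separates* $x$ and $y$ if it lies in the symmetric difference $x\triangle y$. We write $x\succ y$ if the first separating aspect belongs to $x$, and $x\succeq y$ if $x\succ y$ or $x=y$. Define

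$$d(x,y)=w(x\triangle y),\qquad p(x,y)=\Pr(x\succ y)=\frac{w(x\setminus y)}{d(x,y)}\quad(x\ne y).$$

The function $d$ is a metric. Identical profiles count as the same alternative.

The *catalog* is an unknown distribution $D$ over alternatives. Every observation uses fresh independent draws from $D$ and a fresh order of the aspects. Fix $m\ge3$. *Ranking data* consist of $m$ alternatives and their ranking. *Choice data* consist of $k$ alternatives and the best one, with observations available for every $k=2,\dots,m$.

### 3.2. Computational Complexity

**Theorem 1.** *Fix $m\ge3$. There is a randomized algorithm that uses either ranking data or choice data, runs in time polynomial in $n$ and $1/\varepsilon$, and has the following property for every $D$ and $w$. With probability at least $1-\varepsilon$, it returns positive weights $\hat w$ such that*

$$\mathbb E_{\mathbf x\sim D^k}\,\mathrm{TV}\big(P_{\hat w}(\cdot\mid\mathbf x),\,P_w(\cdot\mid\mathbf x)\big)\le\varepsilon\qquad\text{for }k=2,\dots,m.$$

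*Here TV is total variation distance. The distribution $P_w(\cdot\mid\mathbf x)$ is that of the ranking for ranking data, and that of the chosen alternative for choice data.*

Thus, the lexicographic rules sampled with utilities $\ln\hat w_j$ respond almost exactly as the consumer does. Predicting the most likely choice under $\hat w$ gives an out-of-sample hit rate within $2\varepsilon$ of the best possible.

For the lower bound, fix $\nu\in(0,1/2)$. *Learning parity with noise* (LPN) in dimension $N$ is the problem of distinguishing, with constant advantage, samples $(A,\,A\cdot f+e)$ from samples whose last bit is uniformly random. The secret $f\in\mathbb F_2^N$ is uniform and is drawn once. Each sample has a fresh uniform $A$ and a fresh Bernoulli($\nu$) error $e$. The standard algorithm takes time $2^{O(N/\log N)}$ (Blum et al. 2003).

**Theorem 2.** *There is a constant $c>0$ with the following property. Suppose an algorithm observes only choices from pairs drawn from $D^2$ and runs in time polynomial in $n$ and $1/\varepsilon$. Suppose that for every $D$ and $w$, with probability at least $2/3$, it returns a polynomial-time predictor $\hat p$ with $\mathbb E[\,|\hat p-p|;\,x\ne y]\le\varepsilon$. Then LPN can be solved in time $2^{O(N^{1-c})}$ for every fixed $\nu$. This holds even if the algorithm need only handle alternatives with one level per attribute.*

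Here and below, $\mathbb E[X;B]$ means $\mathbb E[X\mathbf 1_B]$.

The obstacle in Theorem 2 is not statistical. The condition $p(x,y)>s$ is a homogeneous linear inequality in $w$, so the class of pair probabilities has pseudo-dimension at most $n$. A global least squares fit therefore needs only polynomially many comparisons (Kearns and Schapire 1994).

### 3.3. What a Third Alternative Reveals

Let $z\notin\{x,y\}$, and let $b=b(x,y;z)$ be the probability that $z$ is ranked strictly between $x$ and $y$. Let $W$ be the total weight of the aspects present in one or two of the three alternatives. Let $w_x$ be the weight of those present only in $x$, let $w_{xz}$ be the weight of those present only in $x$ and $z$, and so on. Define the *balance* of a probability by $\mathrm{bal}(p)=\min(p,1-p)$.

**Lemma 1.** *For $z\notin\{x,y\}$,*

$$b=p(z,x)+p(z,y)-2\Pr(z\succ x,\ z\succ y),\tag{1}$$

$$Wb=w_x\,p(z,y)+w_{yz}\,p(y,z)+w_y\,p(z,x)+w_{xz}\,p(x,z),\tag{2}$$

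$$|p(x,z)-p(y,z)|\le b\le\frac{d(x,y)}{\max\{d(x,z),d(y,z)\}}.\tag{3}$$

*If also $x\neq y$, then*

$$Wb\ge d(x,y)\min\{\mathrm{bal}\,p(x,z),\ \mathrm{bal}\,p(y,z)\},\tag{4}$$

$$Wb\ge d(x,y)\,\mathrm{bal}\,p(x,y)-\min\{d(x,z),d(y,z)\}.\tag{5}$$

In the tablet example, give each brand weight $M$ and each color weight 1. Every pair probability is $1/2$. The tablet of the other brand is in the middle with probability $1/(2M+3)$.

In general, a distant alternative $z$ whose comparisons with $x$ and $y$ are balanced acts as a *witness*. By (3) and (4), it rarely falls between $x$ and $y$ exactly when $d(x,y)$ is small relative to $W$.

## 4. Randomized Algorithm

### 4.1. Regression at One Scale

The probabilities $p$ and $b$ are ratios of weighted sums. The next lemma fits such ratios.

**Lemma 2.** *Let $(\xi,Y)$ be random, with $|Y|\le6$ and $f(\xi)=\mathbb E[Y\mid\xi]\in[0,1]$. Let $a(\xi)$ and $c(\xi)$ be efficiently computable vectors with at most $n$ coordinates and $0\le a_j\le c_j\le1$. From $T$ independent observations, where $T$ is a power of four, one can compute in polynomial time a predictor $h$ with values in $[0,1]$ such that, for every $w$ with coordinates in $[0,1]$,*

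$$\mathbb E\big[(w\cdot c)(h-f)^2\big]\le\mathbb E\,\big|w\cdot a-f\,w\cdot c\big|+\frac{32n}{\sqrt T}.$$

*The expectation on the left includes the training sample.*

Apply Lemma 2 to the pairs that differ only within a set $J$ of aspects. The result is accurate on pairs whose distance is at least an inverse polynomial fraction of $\max_{j\in J}w_j$. The difficulty is that we do not know which pairs these are. We use witnesses to find out.

### 4.2. Certifying the Scale

Let $0<\alpha\le10^{-4}/n$ and $0<\sigma\le1$, and set

$$\gamma=\alpha^9,\quad\eta=\alpha^{13},\quad\omega=\alpha^{34},\quad\lambda=\sigma\alpha^{49},\quad\tau=\alpha^{52},\quad\theta=\alpha^{61},\quad\zeta=\sigma\alpha^{110}.$$

The *mass* $\mu$ of a set of alternatives, pairs, or longer tuples is its probability under independent draws from $D$.

Every probability that the algorithm compares with a threshold is estimated from a stored independent sample, drawn after the relevant event has been defined. Some of these probabilities depend on one or two alternatives, but there are only $2^{O(n)}$ such arguments. Hoeffding's inequality and a union bound therefore make all the estimates accurate to within $\zeta$ with polynomially many observations. This moves each threshold by less than 1%, which the constants in the proofs allow. *With high probability* means that the failure probability can be reduced to $\delta$ at a cost polynomial in $1/\delta$.

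The following procedure takes a symmetric set $G$ of pairs of distinct alternatives. Call $x$ and $x'$ *linked* if $\mu\{v:(x,v),(x',v)\in G\}\ge\gamma$.

**Algorithm 1** (One Round of Certification)

1. *Localize.* Draw $y_0\sim D$ and put $A=\{x:(x,y_0)\in G\}$. Repeat until the pairs $(x,y)\in G$ with $x\in A$ have mass at least $\alpha^2/3$, and the unlinked pairs in $A\times A$ have mass at most $9\gamma/\alpha^2$.

2. *Trim.* Declare $x\in A$ *active* if the members of $A$ not linked to it have mass at most $\alpha^3$. Start with $J=\{1,\dots,n\}$ and maintain
$$H=\{(x,y)\in G:\ x\text{ is active},\ x\triangle y\subseteq J\}.$$
While the pairs of $H$ separated by some $j\in J$ have mass below $\eta$, delete that $j$ from $J$. After each deletion, deactivate every $x$ with $\mu\{y:(x,y)\in G,\ x\triangle y\not\subseteq J\}\ge\gamma/4$.

3. *Regress.* Use Lemma 2 to fit $\hat p$ on the pairs with $x\triangle y\subseteq J$, taking $a=\mathbf 1_{x\setminus y}$ and $c=\mathbf 1_{x\triangle y}$. Then, for each $i\in J$, fit $\hat b_i$ on
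$$R_i=\{(x,y,z):\ x\triangle y\subseteq J,\ x\triangle z\subseteq J,\ i\in x\triangle z,\ i\notin x\triangle y\}.$$
Here $c$ indicates the aspects counted in $W$. The vector $a$ contains the coefficients in (2), computed from $\hat p(x,z)$, $\hat p(y,z)$, and their complements. Outside the stated regions, set $a$, $c$, and $Y$ to zero.

4. *Look for predictable pairs.* For $i\in J$, let $F_i$ consist of the pairs in $H$ that are separated by $i$ and have $\mathrm{bal}\,\hat p<5\alpha$. Predict their winners using $\hat p$. If some $F_i$ has mass at least $\lambda$ and prediction error rate at most $6\alpha$, return $F=F_i$ with these predictions.

5. *Test with witnesses.* For $i\in J$, let $V_i$ consist of the triples in $R_i$ with
$$\mathrm{bal}\,\hat p(x,z)\ge2\alpha,\qquad\mathrm{bal}\,\hat p(y,z)\ge2\alpha,\qquad\hat b_i\le\tau.$$
Let $V$ be the union of those $V_i$ for which $\mathbb E[b;V_i]\le2\tau$. Return $J$ and
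$$F=\{(x,y)\in H:\ \mu\{z:(x,y,z)\in V\}<\omega\}.$$

Steps 1, 2, and 4 ensure that almost every close pair in $H$ has many witnesses. Step 5 keeps the pairs that too few witnesses declare to be close. Some of the predictors $\hat b_i$ may be inaccurate, and we do not know which. But $b\ge0$, so an observed average near zero verifies that $b$ is small on most of a region.

**Lemma 3.** *Suppose $\mu(G)\ge\alpha$ and membership in $G$ can be tested. With high probability, Algorithm 1 takes polynomially many steps in $1/(\alpha\sigma)$ and returns $F\subseteq G$ satisfying one of the following.*

*(a) $\mu(F)\ge\lambda/2$, and the predicted winners on $F$ have error rate at most $7\alpha$.*

*(b) $\mu(F)\ge\eta/2$, every pair in $F$ has $x\triangle y\subseteq J$, and all but a fraction $\sigma$ of $F$ satisfies*

$$d(x,y)\ge\theta\max_{j\in J}w_j.\tag{6}$$

Call the pairs in $F$ *decided* in case (a), and *anchored* to $J$ in case (b). An anchor is *valid* if (6) holds.

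Start with $G$ equal to all pairs of distinct alternatives. Run Algorithm 1, remove $F$ and its reversal from $G$, and repeat until the estimated mass of $G$ is below $2\alpha$. A removed pair takes its label from an orientation that lies in $F$, using a fixed rule if both do. The remaining pairs are *unresolved*.

**Lemma 4.** *With high probability, this classification is constructed, and can be evaluated on any pair, in time polynomial in $1/(\alpha\sigma)$. It has the following properties.*

*(a) The unresolved pairs have mass at most $3\alpha$.*

*(b) A random pair is decided and its predicted winner loses with probability at most $14\alpha$.*

*(c) There are at most $2/\eta$ anchor sets, and the pairs with invalid anchors have mass at most $2\sigma$.*

It is essential that $\theta$ and the bound on the number of anchor sets do not depend on $\sigma$.

### 4.3. Obtaining the Weights

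Consider a tuple $\mathbf x=(x_1,\dots,x_m)$ and a set $C$ of ordered pairs of distinct indices. Let

$$q_C(\mathbf x)=\Pr\big(x_i\succeq x_k\text{ for all }(i,k)\in C\big),\qquad q_\emptyset=1.$$

For ranking data, we consider all such sets $C$. For choice data, we consider the sets whose pairs share a first index. Both families are closed under taking subsets.

Let $U_C$ be the set of aspects that separate some pair in $C$. Let $S_C\subseteq U_C$ consist of the aspects that lie in no $x_k\setminus x_i$ with $(i,k)\in C$. Let $C_j$ consist of the pairs in $C$ not separated by $j$. Conditioning on the first aspect in $U_C$ gives

$$w(U_C)\,q_C=\sum_{j\in S_C}w_j\,q_{C_j}.\tag{7}$$

Say that $C$ is anchored at $\mathbf x$ if all its pairs are anchored. Set $\hat q_\emptyset=1$. We fit $\hat q_C$, in order of increasing $|C|$, on the tuples where $C$ is anchored. For each assignment of anchor sets to the pairs of $C$, apply Lemma 2 on the corresponding region, with $c=\mathbf 1_{U_C}$ and $a_j=\mathbf 1[j\in S_C]\,\hat q_{C_j}$.

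Finally, put $\rho=\sqrt\alpha$ and draw $I=\lceil\alpha^{-1/4}\rceil$ fresh tuples. Return the lexicographically smallest vector $u$ that has all $u_j\ge1$ and satisfies, for each of these tuples,

$$u(y\setminus x)\le\rho\,u(x\triangle y)\quad\text{for each decided pair with predicted winner }x,\tag{8}$$

$$\Big|\sum_{j\in S_C}u_j\hat q_{C_j}-\hat q_C\,u(U_C)\Big|\le2\rho\,u(U_C)\quad\text{for each nonempty anchored }C.\tag{9}$$

This vector is found by linear programming. If the system is infeasible, return equal weights.

## 5. Hard Instances for Paired Comparisons

The proof of Theorem 2 uses a catalog in which almost every comparison is a coin toss decided by heavy aspects. The remaining comparisons have biases that cancel whenever only a few parts of an alternative are examined. Two lemmas produce this cancellation. Notation introduced in this section and in Appendix B is independent of that in Section 4.

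**Lemma 5.** *Let $h\ge1$, let $r=16h^2$, and let $L+1\geq4$ be a power of two. There are a power of two $Q$, with $\log Q\le\mathrm{poly}(h,\log L)$, and a function $q:\{0,\dots,L\}^r\to\{0,\dots,Q-1\}$, with $q(\mathbf 0)=1$, such that*

$$\Big|\sum_t(-1/2)^{\max_it_i}\,q(t)\,\phi(t)\Big|\le Q2^{-L}$$

*whenever $|\phi|\le1$ and $\phi$ depends on at most $h$ coordinates. The function $q$ can be computed in time $2^{\mathrm{poly}(h,\log L)}$.*

**Lemma 6.** *With the same parameters, there is a system of constraints on bit strings $u=(u_1,\dots,u_M)$, with blocks of equal length and total length $K\le\mathrm{poly}(h,\log L)$, that has the following properties. Each constraint involves two blocks. Each block $i\le r$ contains a number $t_i\in\{0,\dots,L\}$. The function*

$$\Gamma(u)=(-1/2)^{\max_it_i}\,\mathbf 1[u\text{ satisfies all the constraints}]$$

*takes the value 1 somewhere, and can be tabulated in time $2^{\mathrm{poly}(h,\log L)}$. For uniform $u$, we have $|\mathbb E[\Gamma\phi]|\le Q2^{-L}$ whenever $|\phi|\le1$ and $\phi$ depends on at most $h$ blocks.*

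Each alternative will contain such a string, hidden by an LPN secret. Heavy aspects turn a comparison into a coin toss unless the two hidden strings agree and satisfy the constraints. When they do, the bias is proportional to $\Gamma$.

## 6. Conclusion

When alternatives are drawn independently from a catalog and responses follow EBA, the model can be inferred in polynomial time from rankings of triples. Under the LPN assumption, it cannot be inferred in polynomial time from pairs. Kohli et al. (2019) remark in an endnote that converting choices to paired comparisons can conceal context effects. Our results show that one context effect, similarity, also has computational value.

The results have several limits. The degree of the polynomial is far too large for practical use, and it grows with $m$. The guarantee concerns response probabilities on the catalog, since the weights themselves need not be identified. The choice version uses pairs as well as triples, and we have not determined whether choices from triples alone suffice. Natural next steps are to settle that case, to obtain polynomial dependence on $m$, and to allow errors in the model.

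## Appendix A. Proofs of Lemmas 1–4 and Theorem 1

**Proof of Lemma 1.** The alternative $z$ is in the middle exactly when one, but not both, of $z\succ x$ and $z\succ y$ holds. This gives (1) and the first inequality in (3).

For (2), condition on the first aspect counted in $W$. If only $x$ has it, then $x$ is first, and $z$ is in the middle with probability $p(z,y)$. If only $y$ and $z$ have it, then $x$ is last, and the probability is $p(y,z)$. Two further cases follow by exchanging $x$ and $y$. In the remaining two cases, $z$ is first or last.

The four weights in (2) sum to $d(x,y)$. This gives (4). It also gives the rest of (3), because $W$ is at least each pairwise distance.

For (5), assume by symmetry that $d(x,z)\le d(y,z)$. Both $w_x$ and $w_{yz}$ are at most $d(x,z)$. Hence $w_{xz}=w(x\setminus y)-w_x$ and $w_y=w(y\setminus x)-w_{yz}$ are both at least the right side of (5). The last two terms of (2) are a convex combination of these two numbers. □

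*Observations used by the algorithm.* A ranking reveals every event whose probability is fitted or estimated above. With choice data, the event defining $q_C$ is revealed by a choice from $|C|+1$ alternatives. We fill the other positions of the tuple with alternatives from independent observations. For $b$, select one of the three terms in (1) uniformly and observe its event in the same way. Multiplying the indicator by $3$, $3$, or $-6$ gives an unbiased label with $|Y|\le6$.

**Proof of Lemma 2.** Start with $u_1=0$. At step $t$, let $h_t(\xi)$ be $u_t\cdot a/u_t\cdot c$, rounded down to a multiple of $1/T$. Set it to zero if the denominator vanishes. On the $t$th observation, compute

$$g_t=(Y-h_t)(a-h_tc).$$

Obtain $u_{t+1}$ by clipping each coordinate of $u_t+g_t/\sqrt T$ to $[0,1]$. Every coordinate of $g_t$ has absolute value at most 7, so

$$\|u_{t+1}-w\|^2\le\|u_t-w\|^2+\frac{2(u_t-w)\cdot g_t}{\sqrt T}+\frac{49n}{T}.$$

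Summing gives $\sum_t(w-u_t)\cdot g_t\le25n\sqrt T$. The definition of $h_t$ gives $|u_t\cdot g_t|\le7n/T$. Thus $T^{-1}\sum_tw\cdot g_t\le32n/\sqrt T$.

Given the earlier observations, the expectation of $w\cdot g_t$ is

$$\mathbb E[(f-h_t)(w\cdot a-h_t\,w\cdot c)]\ge\mathbb E[(w\cdot c)(f-h_t)^2]-\mathbb E|w\cdot a-f\,w\cdot c|.$$

Take $h=T^{-1}\sum_th_t$ and use the convexity of the square. □

**Proof of Lemma 3.** The proof has six parts.

*(1) Localization succeeds.* For a random $y_0$, the expected mass of $\{(x,y)\in G:x\in A\}$ is

$$\mathbb E_x\big[\mu\{y:(x,y)\in G\}^2\big]\ge\alpha^2.$$

This mass is therefore at least $\alpha^2/2$ with probability at least $\alpha^2/2$.

A fixed unlinked pair lies in $A\times A$ with probability at most $1.01\gamma$. By Markov's inequality, the unlinked pairs in $A\times A$ have mass above $8\gamma/\alpha^2$ with probability at most $\alpha^2/4$. Each trial thus succeeds with probability at least $\alpha^2/4$. For the accepted $y_0$, the two true masses are at least $0.33\alpha^2$ and at most $10\alpha^7$, respectively. In particular, $\mu(A)\ge0.33\alpha^2$.

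*(2) Trimming leaves many short paths.* The initially inactive members of $A$ have mass at most $11\alpha^4$.

Suppose $x$ is deactivated later. Each pair counted against $x$ belonged to $H$ when the first of its separating aspects was deleted. All such pairs together have mass at most $1.01n\eta$. The deactivated alternatives therefore have mass at most $5n\eta/\gamma$.

In total, the inactive members of $A$ have mass at most $\alpha^3/2$, and

$$\mu(H)\ge0.33\alpha^2-\alpha^3/2-2n\eta>0.$$

Hence $J$ is nonempty. Scale $w$ so that its maximum on $J$ is $w_{j^*}=1$. The pairs of $H$ separated by $j^*$ have mass at least $0.99\eta$.

For an active $x=v_0$, a *path* from $x$ is a tuple $(v_1,\dots,v_5)$ such that

$$(v_0,v_1),\ (v_2,v_1),\ (v_2,v_3),\ (v_4,v_3),\ (v_4,v_5)\in H$$

and $j^*$ separates $v_4$ and $v_5$.

Choose $(v_4,v_5)$ first. These choices have mass at least $\eta/2$. The active $v_2$ linked to both $x$ and $v_4$ have mass at least $0.33\alpha^2-3\alpha^3\ge\alpha^2/4$. Two linked active alternatives have common neighbors in $H$ of mass at least $0.99\gamma-2(1.01\gamma/4)\ge\gamma/3$. Consequently, for every active $x$,

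$$\mu\{\text{paths from }x\}\ge\frac\eta2\cdot\frac{\alpha^2}4\cdot\frac{\gamma^2}9=\frac{\alpha^{33}}{72}.\tag{10}$$

*(3) The regressions are accurate at large distances.* Call $i\in J$ *heavy* if $w_i\ge\alpha^9$. With high probability,

$$\mathbb E\big[|\hat p-p|;\ x\triangle y\subseteq J,\ d(x,y)\ge\alpha^9\big]\le\zeta,\qquad\mathbb E\big[|\hat b_i-b|;\,R_i\big]\le\zeta\ \text{ for heavy }i.\tag{11}$$

Indeed, by Lemma 2 and the Cauchy–Schwarz inequality, the first quantity has expectation at most $\zeta_0=(32n\alpha^{-9}T^{-1/2})^{1/2}$. For heavy $i$, each of $d(x,z)$, $d(y,z)$, and $W$ is at least $\alpha^9$ on $R_i$. By (2), the approximation term in Lemma 2 then has expectation at most $2n\zeta_0$. So the second quantity has expectation at most $[\alpha^{-9}(2n\zeta_0+32nT^{-1/2})]^{1/2}$. A polynomial value of $T$ and Markov's inequality give (11).

*(4) Predictable pairs.* If Step 4 returns a set, conclusion (a) holds. Assume that it does not.

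Call a pair of $H$ *one-sided* if $d\ge\alpha^8$ and $\mathrm{bal}\,p<4\alpha$. Such a pair is separated by a heavy aspect $i$. It belongs to $F_i$ unless $|\hat p-p|>\alpha$.

For heavy $i$, a set $F_i$ of mass at least $1.01\lambda$ would have error rate at most $5\alpha+\zeta/\lambda$, and would have passed Step 4. Therefore,

$$\mu\{\text{one-sided pairs}\}\le1.01n\lambda+\zeta/\alpha\le2n\lambda.\tag{12}$$

By (11), $V$ contains $V_i$ for every heavy $i$. Also, $\mathbb E[b;V]\le3n\tau$.

*(5) The set $F$ is large.* Let $P$ consist of the pairs of $H$ that are separated by $j^*$ and are not one-sided. By (12), $\mu(P)\ge0.9\eta$. Every pair in $P$ has $d\ge1$ and $\mathrm{bal}\,p\ge4\alpha$.

Suppose $(x,y)\in P$ and $(x,y,z)\in V$, so that $W\le n$. If $d(x,z)$ or $d(y,z)$ is below $\alpha^9$, then (5) gives $b\ge\alpha/n$. Otherwise, (4) gives the same bound unless $\hat p$ errs by more than $\alpha$ on $(x,z)$ or $(y,z)$. These triples therefore have total mass at most

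$$\frac n\alpha\cdot3n\tau+\frac{2\zeta}\alpha\le4n^2\alpha^{51}.$$

For each pair in $P\setminus F$, the corresponding alternatives $z$ have mass at least $0.99\omega$. Hence $\mu(P\setminus F)\le5n^2\alpha^{17}\le\alpha^{15}$, and $\mu(F)\ge\eta/2$.

*(6) The set $F$ contains few close pairs.* Call a path *clean* if none of its five pairs is one-sided. Call an active $x$ *exceptional* if its paths that are not clean have mass above $\alpha^{33}/144$. By (12) and Markov's inequality, the exceptional alternatives have mass at most

$$\frac{144\cdot5\cdot2n\lambda}{\alpha^{33}}=1440\,n\sigma\alpha^{16}.$$

Fix an active $x$ that is not exceptional, and define

$$Z_x=\{z:\ x\triangle z\subseteq J,\ d(x,z)\ge\alpha^8/2,\ \mathrm{bal}\,p(x,z)\ge3.5\alpha\}.$$

We claim that every clean path from $x$ meets $Z_x$. Let $k$ be the first index with $d(v_{k-1},v_k)\ge\alpha^{10-2k}$. It exists because $d(v_4,v_5)\ge1$. The triangle inequality gives

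$$d(x,v_{k-1})\le\sum_{i<k}\alpha^{10-2i}\le2\alpha^2\,d(v_{k-1},v_k).$$

It follows that $d(x,v_k)\ge\alpha^8/2$. Since the path is clean, $\mathrm{bal}\,p(v_{k-1},v_k)\ge4\alpha$. By (3), $\mathrm{bal}\,p(x,v_k)\ge4\alpha-2\alpha^2$. All differences along the path lie in $J$, so $v_k\in Z_x$, as claimed.

By (10), the clean paths have mass at least $\alpha^{33}/144$. A union bound over the five positions gives $\mu(Z_x)\ge\alpha^{33}/720\ge3\omega$.

Now let $(x,y)\in H$ have $d(x,y)<\theta$, and let $z\in Z_x$. Some heavy aspect $i$ separates $x$ and $z$. It cannot separate $x$ and $y$, so $(x,y,z)\in R_i$. By (3), $b\le2\alpha^{53}\le\tau/2$ and $\mathrm{bal}\,p(y,z)\ge3\alpha$.

The triple thus belongs to $V_i\subseteq V$, unless $\hat b_i$ errs by more than $\tau/2$ or $\hat p$ errs by more than $\alpha$ on $(x,z)$ or $(y,z)$. By (11), triples with such errors have mass at most $3n\zeta/\tau$. If $(x,y)\in F$, such errors must occur for a set of $z$ of mass at least $\omega$.

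The pairs of $F$ that violate (6) therefore have mass at most

$$1440\,n\sigma\alpha^{16}+\frac{3n\zeta}{\tau\omega}\le\sigma\alpha^{15}\le\sigma\mu(F).$$

This proves (b). □

**Proof of Lemma 4.** The sets $F$ from different rounds are disjoint. There are thus at most $2/\lambda$ rounds, of which at most $2/\eta$ produce anchors. The stopping rule gives (a). Summing the bounds in Lemma 3, and doubling them to account for reversals, gives (b) and (c).

It remains to evaluate the successive sets $G$ efficiently. Let $X$ contain the two queried alternatives, the pivots $y_0$, and all alternatives in the stored samples. Its size is polynomial. The table of one round's $G$ on $X\times X$ determines that round's active alternatives, and its sets $H$ and $F$, on $X$ and $X\times X$. It therefore determines the next table in polynomial time. Computing the tables in order evaluates the classification. □

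**Proof of Theorem 1.** Constants in this proof may depend on $m$. We make all failure probabilities $O(\alpha)$, and condition on the conclusions of Lemma 4.

*Accuracy of $\hat q$.* Let $e_k$ be the sum, over $|C|\le k$, of $\mathbb E[\,|\hat q_C-q_C|;\ C\text{ anchored}]$. The expectation includes the training samples. Then $e_0=0$.

For each $C$, there are at most $B=(2/\eta)^{m^2}$ regions. In a given region, scale $w$ so that its maximum over the union of the anchor sets is 1. This union contains $U_C$. If all the anchors are valid, then $w(U_C)\ge\theta$. By (7), the approximation term in Lemma 2 has expectation at most $ne_{k-1}$ when $|C|\le k$. Hence

$$e_k\le2^{m^2}\left[2m^2\sigma+B\left(\frac{ne_{k-1}+32nT^{-1/2}}{\theta}\right)^{1/2}\right].$$

There are at most $m^2$ steps in this recursion. The quantities $n$, $B$, and $1/\theta$ are bounded by fixed powers of $1/\alpha$, independently of $\sigma$ and $T$. Taking $\sigma$ and $1/T$ to be sufficiently high fixed powers of $\alpha$ gives $e_{m^2}\le\alpha^2$. With probability at least $1-\alpha$, the realized sum of errors is then at most $\alpha$. Condition on this event.

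*Feasibility and generalization.* Call a tuple *good* if it has no unresolved pair, each of its predicted winners loses with probability at most $\rho$, and $|\hat q_C-q_C|\le\rho$ for each anchored $C$. By Lemma 4 and Markov's inequality, a tuple is good with probability $1-O(\rho)$. By (7), the true weights satisfy (8) and (9) on every good tuple. They can be scaled to be at least 1.

Consider the $I$ sampled tuples and one more. With probability $1-O(I\rho)$, all are good, so their joint system is feasible. Its lexicographic minimum is determined by at most $n$ inequalities. Removing a tuple therefore changes the minimum for at most $n$ of the $I+1$ tuples. By symmetry, the extra tuple is good and $\hat w$ satisfies its constraints with probability at least

$$1-\frac n{I+1}-O(I\rho)=1-O(n\alpha^{1/4}).$$

*Accuracy of $\hat w$.* Fix such a tuple, and let $q'_C$ denote probabilities under $\hat w$. Equation (7) holds for $\hat w$. By (9) and induction on $|C|$, we obtain $|q'_C-\hat q_C|\le2\rho|C|$ for anchored $C$. Thus $|q'_C-q_C|=O(\rho)$ for these sets.

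Now take any $C$ in the family. Pairs of identical alternatives can be dropped. If $C$ requires a predicted winner to lose, then $q_C\le\rho$ because the tuple is good, and $q'_C\le\rho$ by (8). Otherwise, dropping the decided pairs changes each probability by at most $m^2\rho$ and leaves an anchored set. In both cases, $|q'_C-q_C|=O(\rho)$.

Every response probability in Theorem 1 has the form $q_C$, and the number of responses is bounded in terms of $m$. The expected total variation error, summed over $k$, is therefore $O(n\alpha^{1/4})$. Choose $\alpha$ to be a power of $1/16$ of order $(c_m\varepsilon^2/n)^4$, where $c_m>0$ is a small constant. Markov's inequality gives the stated guarantee. All sample sizes, bit lengths, and running times are polynomial in $1/\alpha$. □

## Appendix B. Proofs of Lemmas 5 and 6 and Theorem 2

**Proof of Lemma 5.** Write $\equiv$ for two signed measures that agree on every function of at most $h$ coordinates. Write $\delta_t$ for the unit mass at $t$. The *height* of $t$ is $\max_it_i$.

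For $t$ of height $s<L$, let $t^S$ be obtained by raising the coordinates in $S$ to $s+1$. Let $U_k$ be the average of $\delta_{t^S}$ over $|S|=k$. If $\phi$ depends on at most $h$ coordinates, then $U_k(\phi)$ is a polynomial in $k$ of degree at most $h$. Interpolation at the nodes $1$ and $16i^2$, for $i=1,\dots,h$, gives

$$\delta_t=U_0\equiv c_0U_1+\sum_{i=1}^hc_iU_{16i^2},$$

where $c_0>0$ and

$$|c_i|=\frac1{16i^2-1}\cdot\frac{2(h!)^2}{(h-i)!\,(h+i)!}\le\frac2{15i^2}.$$

The negative mass is thus below $1/4$. All the point masses have a common denominator $\Delta\le2^{\mathrm{poly}(h)}$. Hence $\Delta\delta_t$ is equivalent to an integer measure at height $s+1$ with negative mass at most $\Delta/4$. Inclusion–exclusion also gives

$$\delta_t\equiv\sum_{\emptyset\ne S\subseteq\{1,\dots,h+1\}}(-1)^{|S|+1}\delta_{t^S},$$

which has negative mass at most $2^h$.

We define nonnegative integer measures $q_s$ and $\rho_s$ at height $s$, starting from $q_0=\rho_0=\delta_{\mathbf 0}$. At each point, divide the mass of $2\rho_s$ into multiples of $\Delta$ and a remainder. Apply the first equivalence to the multiples and the second to the remainder. Collecting positive and negative terms gives $2\rho_s\equiv q_{s+1}-\rho_{s+1}$, with total masses satisfying

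$$\|\rho_{s+1}\|\le\tfrac12\|\rho_s\|+2^h\Delta(L+1)^r,\qquad\|q_{s+1}\|=2\|\rho_s\|+\|\rho_{s+1}\|.$$

All these masses are below the least power of two $Q\ge2^{h+3}\Delta(L+1)^r$. By induction,

$$\sum_{k\le s}(-1/2)^kq_k\equiv(-1/2)^s\rho_s.$$

Take $s=L$ and $q=\sum_kq_k$. □

**Proof of Lemma 6.** Encode $t$ and an integer $0\le g<Q$ in $B$ bits. Take a field $\mathbb F$ of characteristic two with more than $hB+1$, but $O(hB)$, elements. Let $\Phi$ be the multilinear polynomial over $\mathbb F$ that agrees with $\mathbf 1[g<q(t)]$ on $\{0,1\}^B$.

Give block $i\le r$ the data $t_i$. Add $hB+1$ auxiliary blocks, whose data are vectors $y_j\in\mathbb F^B$. Fix distinct nonzero $\xi_j\in\mathbb F$. Call the data *consistent* if $y_j=P(\xi_j)$ for a vector polynomial $P$ of degree at most $h$, the vector $P(0)$ is Boolean, its $t$-part equals the data in the first $r$ blocks, and $\Phi(P(0))=1$.

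The existence of $P$ is a linear condition on the $y_j$. Given this condition, for any polynomial $\Psi$ of degree at most $B$, the value $\Psi(P(0))$ is a fixed linear combination of the values $\Psi(y_j)$. Being Boolean is a quadratic condition. Consistency is therefore equivalent to an equation

$$\sum_{i=1}^M\varphi_i(\text{data of block }i)=0$$

in a vector space over $\mathbb F_2$ of dimension $\mathrm{poly}(h,B)$.

Give block $i$ an additional vector $e_{ii'}$ in this space for each $i'\ne i$. Impose the constraints

$$e_{ii'}=e_{i'i},\qquad\sum_{i'\ne i}e_{ii'}=\varphi_i(\text{data of block }i).$$

Regard a constraint on one block as a constraint on two. Pad the blocks with free bits so that they have equal length.

These constraints are solvable exactly when the data are consistent, and the number of solutions is then always the same. Each $t$ thus has $Zq(t)$ satisfying extensions, where $1\le Z\le2^K$ does not depend on $t$. Since $q(\mathbf 0)=1$, the function $\Gamma$ takes the value 1.

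Fix $t$, choose a uniform satisfying extension, and examine at most $h$ blocks. Their auxiliary data are independent and uniform, because $P$ is uniform given $P(0)$. Their vectors $e_{ii'}$ are uniform subject to the constraints among those blocks. Indeed, the remaining blocks form a nonempty complete graph, so each such assignment has the same number of completions.

The conditional mean of $\phi$ is therefore a function $\bar\phi(t)$ of at most $h$ coordinates, with $|\bar\phi|\le1$. It follows that

$$\mathbb E[\Gamma\phi]=Z2^{-K}\sum_t(-1/2)^{\max_it_i}q(t)\bar\phi(t),$$

and Lemma 5 applies. □

**Proof of Theorem 2.** Let $\ell$ be large. Choose $L+1$ to be the power of two in $(\ell^2,2\ell^2]$, and put $h=\lfloor\ell^{c_0}\rfloor$. For a small absolute constant $c_0>0$, we have $K\le\ell$ and $\log_2Q\le\ell$, and $\Gamma$ can be tabulated in time $2^{O(\ell)}$.

We solve LPN in dimension $N=(h+1)\ell$ in time $2^{O(\ell)}$. This proves the theorem with $c=c_0/(1+c_0)$, since other dimensions can be padded with known random secret bits.

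*The catalog.* Let $\mathbb K$ be the field with $2^\ell$ elements. Regard the secret $f$ as a polynomial over $\mathbb K$ of degree at most $h$. Fix distinct $\xi_1,\dots,\xi_M\in\mathbb K$, and put $s_i=f(\xi_i)$. With probability $1-o(1)$, every $s_i$ is nonzero, and we assume this. Let $\pi$ be an $\mathbb F_2$-linear map from $\mathbb K$ onto the set of values of a block.

An alternative is generated from a uniform $(\sigma,a)\in\{-1,1\}\times\mathbb K^M$. Its hidden string, $u_i=\pi(a_is_i)$, is uniform. It has one level of each of the following attributes.

- Type I: for each $i$ and $s\in\mathbb K$, the level is $\pi(a_is)$.
- Type II: for each $i\ne i'$ and $s,s'\in\mathbb K$, the level is $(\sigma,\pi(a_is),\pi(a_{i'}s'))$.
- Type III: for each $i\le r$ and $s\in\mathbb K$, the level is $(\sigma,\pi(a_is))$.

There are $n=2^{O(\ell)}$ aspects. Generating an alternative does not require the secret.

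*The weights.* Put $\kappa=(1-2\nu)2^{-K}$, and let $\Lambda$ be large.

- A type I level with $s=s_i$ has weight $\Lambda^{L+3}$.
- A type II level with $(s,s')=(s_i,s_{i'})$ has weight $\Lambda^{L+2}$ if its two blocks violate a constraint.
- A type III level with $s=s_i$ has weight $\Lambda^{t_i+1}[1+\sigma\kappa(-1/2)^{t_i}]$.
- Every other level has weight 1.

Consider distinct alternatives $x$ and $x'$. As $\Lambda\to\infty$,

$$2p(x,x')-1\ \longrightarrow\ g(x,x'):=\kappa\,\frac{\sigma-\sigma'}2\,\mathbf 1[u=u']\,\Gamma(u).$$

To see this, consider four cases. If $u\ne u'$, type I levels dominate and have equal totals on the two sides. If $u=u'$ and $\sigma=\sigma'$, only levels of weight 1 differ, in equal numbers. If $u=u'$, $\sigma\ne\sigma'$, and a constraint fails, type II levels dominate and have equal totals. In the remaining case, the type III levels with the largest $t_i$ dominate and give the stated limit. Fix $\Lambda$ so that the limit is approximated uniformly to within $2^{-L}$.

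*Simulating comparisons.* Let $\hat\Gamma$ denote the Fourier coefficients of $\Gamma$. Then

$$\mathbf 1[u=u']\,\Gamma(u)=2^{-K}\sum_{\beta,\chi\in\mathbb F_2^K}\hat\Gamma(\chi)\,(-1)^{(\beta+\chi)\cdot u+\beta\cdot u'}.\tag{13}$$

Draw $\beta$, $\chi$, $\sigma$, and $\sigma'$ uniformly. If $\chi$ is nonzero on at most $h$ blocks, draw $a$ and $a'$ uniformly, and output a uniform response $Y\in\{-1,1\}$.

Otherwise, the exponent in (13) is an $\mathbb F_2$-linear functional $A_{a,a'}$ of $f$. The map $(a,a')\mapsto A_{a,a'}$ is linear, and we claim that it is onto. In a block with $\chi_i\ne0$, one of $\beta_i+\chi_i$ and $\beta_i$ is nonzero. Varying the corresponding $a_i$ or $a'_i$ produces every linear functional of $f(\xi_i)$. Any $h+1$ such values determine $f$, which proves the claim.

Take a fresh LPN sample $(A,B)$, and draw $(a,a')$ uniformly subject to $A_{a,a'}=A$. Output $Y\in\{-1,1\}$ with mean

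$$\frac{\sigma-\sigma'}2\,\hat\Gamma(\chi)\,(-1)^B.$$

In either case, the two alternatives have distribution $D^2$, independently of $(\beta,\chi)$. Interpret $Y=1$ as a choice of $x$.

If the samples are noisy parities, (13) shows that $\mathbb E[Y\mid x,x']$ equals $g$, except for the terms in which $\chi$ involves at most $h$ blocks. By Lemma 6, those terms contribute at most $Q2^{-L}$. Because $L\ge\ell^2$, any $2^{O(\ell)}$ simulated comparisons are jointly within total variation distance $o(1)$ of true EBA comparisons. If the last bits of the samples are uniform, then $Y$ is a fair coin independent of the alternatives.

*The test.* Since $\Gamma$ takes the value 1, we have $\mathbb Eg^2\ge\kappa^22^{-2K-1}$. Write this lower bound as $8\varepsilon$, so that $\varepsilon=2^{-O(\ell)}$.

Run the assumed algorithm with accuracy $\varepsilon$ on simulated data, enforcing its time bound and that of its predictor. Let $\hat g=2\hat p-1$, clipped to $[-1,1]$, and set it to zero on identical alternatives or when no prediction is produced.

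For noisy parities, with probability at least $2/3-o(1)$, a fresh simulated comparison satisfies

$$\mathbb E[Y\hat g]\ge\mathbb Eg^2-2\varepsilon-(Q+1)2^{-L}\ge5\varepsilon.$$

For uniform bits, $\mathbb E[Y\hat g]=0$. An average over $O(\ell/\varepsilon^2)$ further comparisons distinguishes the two cases. The total time is $2^{O(\ell)}$. □
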